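# DISTRIBUTION-FREE LEARNING OF $C^2$ AND HÖLDER FUNCTIONS BY DELAUNAY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article settles whether linear interpolation over the Delaunay triangulation of $m$ random samples learns smooth functions when the sampling distribution is arbitrary, as the PAC model requires. In the plane it does, with the optimal mean error $O(1/m)$ for $C^2$ functions. In three or more dimensions it does not, and neither does any other triangulation of the samples, even for a quadratic target.

The main result is that one change removes the obstruction in every dimension: add the corners of a bounding box as vertices, with the value 0. For smoothness of order $0<s\le2$ and constant $C$ on the unit cube of $\mathbb R^k$,

$$m\ \ge\ \frac7\gamma\Big((7k)^{k/2}\Big(\frac C\epsilon\Big)^{k/s}+\ln\frac1\delta\Big)$$

samples from any distribution then suffice, with confidence $1-\delta$, for error at most $\epsilon$ outside a set of probability $\gamma$. For small $\epsilon,\gamma,\delta$, every learner needs

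$$m\ \ge\ \frac1{96\gamma}\Big(\Big(\frac k{2\pi e}\Big)^{k/2}\Big(\frac C{8\epsilon}\Big)^{k/s}+\ln\frac1\delta\Big).$$

The method is therefore optimal up to factors in $m$ and $\epsilon$ that do not depend on the dimension.

Furthermore, the same interpolant adapts to the dimension of an unknown manifold carrying the data. On adversarially ordered inputs it makes $O(\epsilon^{-(k+1)/s})$ errors larger than $\epsilon$, which is sharp for $s=2$.

**AMS Subject Classification:** 68T05, 68Q32, 41A05, 52C17

**Key Words:** function learning, PAC learning, Delaunay triangulation, $C^2$ functions, Hölder functions, sphere packing

## 1. Introduction

A natural way to learn a function from examples is to triangulate the sample points and interpolate linearly on each simplex. The method has no parameter to tune, and its error is of second order. Omohundro [15] showed that the Delaunay triangulation is the best choice in the worst case over functions with bounded second derivatives; see also [16].

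Cooper [7] asked how many samples the method needs for $C^2$ and Hölder functions. He took uniform samples from a cube and argued that all Delaunay spheres are small once every cell of a fine grid is occupied. Two difficulties remain. Near the boundary of the convex hull, a Delaunay sphere can be arbitrarily large even when every cell is occupied. More seriously, the Probably Approximately Correct (PAC) model asks for a bound valid for every distribution. Under an arbitrary distribution most cells may stay empty, and long thin simplices can occur anywhere.

Later studies of the method also use regular distributions. Belkin, Hsu and Mitra [4] work with uniform samples from a convex body, and Liu and Yin [13] with a density bounded above and below. The noiseless regression results of Bauer et al. [3] also assume a density bounded below.

The nearest neighbor rule, in contrast, has a distribution-free theory [5], [11]. It rests on a packing fact: the balls about the samples, with radii half the nearest neighbor distances, are disjoint. That rule is only first-order accurate. For fixed $k$, generic learners attain the order $\epsilon^{-k/s}$ through metric entropy [12]; see also [1], [2]. Thus the exponent is not new. The question is whether piecewise linear interpolation attains it, and at what cost in the dimension.

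We show that the second-order errors of Delaunay interpolation obey a packing inequality of their own (Theorem 3). With a bounding box, this gives the optimal sample bound (Theorems 5 and 11) and its extensions in Section 3. Without the box, the method is a PAC learner exactly when $k\le2$ (Theorems 9 and 10). Enclosing the points in an auxiliary polytope is a familiar device for computing Delaunay triangulations [17], where the auxiliary vertices are discarded at the end. Here they are kept.

Our domain is the centered unit cube $Q=[-\frac12,\frac12]^k$. The *frame* is $F=\{-1,1\}^k$; each of its points is at distance at least $\sqrt k/2$ from $Q$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\omega_k$ for the volume of the unit ball.

Every function on $Q$ is given the value 0 on $F$. For $0<s\le2$, the class $\mathcal H^s(C)$ consists of those $f$ for which, at each $x\in Q$, there is an affine function $T_x$ (constant if $s\le1$) with

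$$|f(y)-T_x(y)|\le C|y-x|^s\qquad\text{for all }y\in Q\cup F.$$

The condition at $F$ only limits the size of $f$ and its gradient.

- A Hölder function of order $s\le1$ and constant $H$ belongs to the class with $C=\max\{H,(2/\sqrt k)^s\|f\|_\infty\}$.
- If $s>1$ and the first-order Taylor remainder is at most $H|y-x|^s$, one may take $C=\max\{H,(2/\sqrt k)^s\|f\|_\infty+(2/\sqrt k)^{s-1}\|\nabla f\|_\infty\}$. The case $s=2$ includes the $C^2$ functions whose Hessian has operator norm at most $2H$.

A learner receives independent samples $X_1,\dots,X_m$ from a distribution $\mu$ on $Q$, together with the values $f(X_i)$, and returns a function $\tilde f$. It *reliably learns* a class with parameters $(\epsilon,\gamma,\delta)$ if, for every $\mu$ and every $f$ in the class,

$$\mu\{x:|f(x)-\tilde f(x)|>\epsilon\}\le\gamma$$

with probability at least $1-\delta$. The parameter $\gamma$ is needed because regions of very small mass go unsampled.

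## 2. Learning $C^2$ and Hölder Functions from Any Distribution

Let $S$ be a finite list of points of $Q$. Take a Delaunay triangulation of $S\cup F$, that is, one in which no open circumscribed ball contains a point of $S\cup F$. Ties may be broken in any measurable way, and general position is not assumed. The *framed interpolant* $\tilde f$ is the piecewise linear interpolant of $f$ over this triangulation. Its construction does not involve $s$, $C$ or $\mu$.

### 2.1. The Worst-Case Error at a Point

For $x\in Q$, define

$$V(x;S)=\min\Big\{\sum_{p\in S\cup F}w_p|p-x|^2:\ w_p\ge0,\ \sum w_p=1,\ \sum w_p\,p=x\Big\}.$$

Adding samples cannot increase $V$, and using the frame alone gives $V\le k-|x|^2\le k$. The next lemma is essentially the optimality property of [15], [16].

**Lemma 1.** *Let $x\in Q$ lie in a Delaunay simplex with circumcenter $c$ and circumradius $R$. Its barycentric coordinates attain the minimum above, and*

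$$V(x;S)=R^2-|x-c|^2 .$$

*For every $f\in\mathcal H^s(C)$,*

$$|f(x)-\tilde f(x)|\le C\,V(x;S)^{s/2}.$$

*Equality holds for $s=2$ and $f(y)=C(|y|^2-k)$.*

*Proof.* For any admissible weights,

$$\sum w_p|p-x|^2=\sum w_p|p-c|^2-|x-c|^2\ge R^2-|x-c|^2,$$

with equality for the barycentric coordinates. For these weights, $\sum w_pT_x(p)=T_x(x)=f(x)$, so Jensen's inequality gives

$$|\tilde f(x)-f(x)|\le C\sum w_p|p-x|^s\le CV^{s/2}.$$

The function $C(|y|^2-k)$ vanishes on $F$, and its Taylor remainder is exactly $C|y-x|^2$. □

The learner can compute $V$, so each prediction comes with a certificate. The $2^k$ corners need not be listed. Optimal sample weights are found by minimizing $kt+\sum w_i|x_i|^2$ subject to

$$w_i\ge0,\qquad t=1-\sum w_i,\qquad \Big|x-\sum w_ix_i\Big|_\infty\le t.$$

This linear program has size $O(mk)$, and the error bound holds for any of its solutions.

### 2.2. A Packing Inequality for the Errors

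We do not try to make Delaunay spheres small. Instead we show that a large error at $x$ forces $x$, once inserted, to have a large Voronoi cell. Let $\Omega=\{y:|y|_1\le k\}$.

**Lemma 2.** *In the setting of Lemma 1, suppose $V=V(x;S)>0$. The ellipsoid*

$$E=\{y:\ |y-x|+|y-c|<R\}$$

*has one semiaxis $R/2$ and $k-1$ semiaxes $\sqrt V/2$. Each of its points is strictly closer to $x$ than to any point of $S\cup F$. Moreover $E\subset\Omega$, and in particular $|c|_1\le k$.*

*Proof.* The foci are $x$ and $c$, so the minor semiaxes are $\frac12\sqrt{R^2-|x-c|^2}=\sqrt V/2$. For $y\in E$ and $p\in S\cup F$,

$$|y-p|\ge|p-c|-|y-c|\ge R-|y-c|>|y-x|.\tag{1}$$

Choose $p\in F$ with $p\cdot y=|y|_1$. Squaring (1) gives $2|y|_1-2x\cdot y<k-|x|^2$. Since $2x\cdot y\le|y|_1$, we obtain $|y|_1<k$. Finally $c\in E$, because $|x-c|<R$. □

For a list $x_1,\dots,x_n$, let $S^{-i}$ be the list with its $i$th entry removed. Put $V_i=V(x_i;S^{-i})$, and let $R_i$ and $E_i$ be the corresponding circumradius and ellipsoid.

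**Theorem 3.** *For all $n$ and all $x_1,\dots,x_n\in Q$,*

$$\sum_{i=1}^nV_i^{k/2}\ \le\sum_{i:\,V_i>0}R_i\,V_i^{(k-1)/2}\ \le\ (7k)^{k/2}.$$

*Proof.* The first inequality holds because $V_i\le R_i^2$.

For $i\ne j$, a point of $E_i\cap E_j$ would be strictly closer to $x_i$ than to $x_j$, and also strictly closer to $x_j$ than to $x_i$. The ellipsoids are therefore disjoint subsets of $\Omega$. Their volumes are $\omega_k2^{-k}R_iV_i^{(k-1)/2}$, while $\Omega$ has volume $(2k)^k/k!$.

Stirling's bounds $k!\ge\sqrt{2\pi k}\,(k/e)^k$ and $\Gamma(\frac k2+1)\le\sqrt{\pi k}\,(\frac k{2e})^{k/2}e^{1/(6k)}$ give $k!\,\omega_k\ge(2\pi k/e)^{k/2}$. Hence the second sum is at most

$$\frac{2^k\operatorname{vol}\Omega}{\omega_k}\le\Big(\frac{8ek}\pi\Big)^{k/2}\le(7k)^{k/2}.\qquad\square\tag{2}$$

The ellipsoid $E_i$ is centered halfway between a sample and a circumcenter. Combining a point with its dual variable in this way is akin to Minty's parametrization of monotone maps [14] and to Dudley's approximation of convex bodies [8].

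### 2.3. Sufficient Samples for Reliable Learning

To pass from a leave-one-out count to a confidence bound, we use the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Their bound concerns an average of predictors. Monotonicity of $V$ lets us apply it to the final interpolant.

**Lemma 4.** *Let $\mu$ be carried by a closed set $A\subseteq Q$. Suppose that every finite list in $A$ has at most $N$ indices with $V_i>r^2$. If $m\ge\frac7\gamma(N+\ln\frac1\delta)$, then with probability at least $1-\delta$,*

$$\mu\{x:V(x;X_1,\dots,X_m)>r^2\}\le\gamma .$$

*Proof.* Draw $n=m+1$ samples and write $S_t=(X_1,\dots,X_t)$. Let $L_t=\mu\{V(\cdot\,;S_t)>r^2\}$, and let $Y_t$ be the indicator of $V(X_t;S_{t-1})>r^2$. Put $I=\{t:n/2<t\le n\}$ and $Z=\sum_{t\in I}Y_t$. Note that $|I|\ge m/2$ and $\sum_{t\in I}1/t\le1$.

Condition on the unordered multiset $S_t$ and on $X_{t+1},\dots,X_n$. This determines $Y_{t+1},\dots,Y_n$. By exchangeability, $Y_t=1$ has conditional probability at most $N/t$. Removing the factors $e^{Y_t}$ in increasing order of $t$ gives

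$$\mathbb E\,e^Z\le\prod_{t\in I}e^{(e-1)N/t}\le e^{2N}.$$

Next, with $\lambda=1-1/e$, we have $\mathbb E[e^{-Y_t}\mid S_{t-1}]\le e^{-\lambda L_{t-1}}$. Therefore

$$\mathbb E\exp\Big(\lambda\sum_{t\in I}L_{t-1}-Z\Big)\le1 .$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac\lambda2\sum_{t\in I}L_{t-1})\le e^N$. Since $L_{t-1}\ge L_m$ and $\lambda/4>1/7$, it follows that $\mathbb E\,e^{mL_m/7}\le e^N$. Thus $P[L_m>\gamma]\le e^{N-m\gamma/7}\le\delta$. □

**Theorem 5.** *Let $\mu$ be any distribution on $Q$, and let $0<s\le2$, $\epsilon>0$ and $0<\gamma,\delta<1$. Suppose*

$$m\ge\frac7\gamma\Big((7k)^{k/2}\Big(\frac C\epsilon\Big)^{k/s}+\ln\frac1\delta\Big).$$

*With probability at least $1-\delta$, there is a set of $\mu$-measure at most $\gamma$, determined by the sample points, outside which $|f-\tilde f|\le\epsilon$ for all $f\in\mathcal H^s(C)$ simultaneously.*

*Proof.* Put $r=(\epsilon/C)^{1/s}$. By Theorem 3, Lemma 4 applies with $N=(7k)^{k/2}r^{-k}$. By Lemma 1, the error is at most $\epsilon$ wherever $V\le r^2$. □

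In fixed dimension, then, $m=O\big(\frac1\gamma((\frac1\epsilon)^{k/s}+\ln\frac1\delta)\big)$ for every distribution.

## 3. Learning on Manifolds and in Arbitrary Order

Data in a space of high dimension often depend on few parameters. The framed interpolant exploits this without being told the parametrization. Write $Q_d=[-\frac12,\frac12]^d$.

**Theorem 6.** *Let $\Phi:Q_d\to Q$ be a $C^2$ map, not necessarily injective. Suppose each coordinate of $\Phi$ has gradient of norm at most $K$ and Hessian of norm at most $2K$, where $K\ge1$. For every $\mu$ carried by $\Phi(Q_d)$, the conclusion of Theorem 5 holds once*

$$m\ge\frac7\gamma\Big((70K^2kd)^{d/2}\Big(\frac C\epsilon\Big)^{d/s}+\ln\frac1\delta\Big).$$

*Proof.* Let $U$ be a finite list in $Q_d$, let $u\in Q_d$, and put $x=\Phi(u)$. Write $V=V(x;\Phi(U))$, and let $V'$ be the corresponding quantity for $u$ and $U$ in dimension $d$, with frame $\{-1,1\}^d$. We claim that

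$$V\le10kK^2\,V'.\tag{3}$$

Assume $V>0$ and take $c$ as in Lemma 1. By Lemma 2, $|x-c|_1\le3k/2$. Define the affine function

$$T(u')=-V+2(x-c)\cdot D\Phi(u)(u'-u).$$

For $u'\in U$, emptiness of the circumscribed ball and Taylor's formula give

$$0\le-V+2(x-c)\cdot(\Phi(u')-x)+|\Phi(u')-x|^2\le T(u')+(3kK+kK^2)|u'-u|^2 .$$

For $u'\in\{-1,1\}^d$ we have $|u'-u|\ge\frac12$, so

$$T(u')\ge-k-3kK|u'-u|\ge-(4k+6kK)|u'-u|^2 .$$

In both cases $T(u')\ge-10kK^2|u'-u|^2$. Averaging with the weights that attain $V'$ proves (3), since $T(u)=-V$.

Now choose preimages for any list in $\Phi(Q_d)$. By (3) and Theorem 3 in dimension $d$, we have $\sum V_i^{d/2}\le(70K^2kd)^{d/2}$. Lemmas 4 and 1 finish the proof. □

By monotonicity of $V$, the counts for finitely many such maps add. Thus $d$ replaces $k$ in the exponent on every closed $d$-dimensional $C^2$ manifold in $Q$. For fixed $d$ and $K$, both the sample bound and the cost of a prediction are polynomial in $k$.

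The ellipsoids also control learning when there is no distribution at all. Suppose points $x_1,x_2,\ldots\in Q$ arrive in any order, and each value is predicted from the earlier ones before it is revealed.

**Theorem 7.** *For every sequence in $Q$,*

$$\sum_tV(x_t;x_1,\dots,x_{t-1})^{(k+1)/2}\le k(k+1)(7k)^{k/2}.$$

*Hence, for $f\in\mathcal H^s(C)$, the framed interpolant errs by more than $\epsilon$ at most $k(k+1)(7k)^{k/2}(C/\epsilon)^{(k+1)/s}$ times. For $s=2$, this order in $\epsilon$ is attained in every dimension.*

*Proof.* Consider the potential

$$\Psi(S)=\int_\Omega\operatorname{dist}(y,S\cup F)\,dy.$$

On $\Omega$ we have $\operatorname{dist}(y,F)^2=|y|^2-2|y|_1+k\le k^2$, so $\Psi(\emptyset)\le k\operatorname{vol}\Omega$. By (1), inserting a point $x$ with $V>0$ lowers $\Psi$ by at least

$$\int_E\big(R-|y-x|-|y-c|\big)dy=\frac{\omega_k}{2^k}\int_{|x-c|}^R\rho\,\big(\rho^2-|x-c|^2\big)^{(k-1)/2}d\rho=\frac{\omega_k\,V^{(k+1)/2}}{2^k(k+1)} .$$

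Here we integrated the volumes of the confocal ellipsoids with major axis $\rho$. Summing over $t$ and using (2) proves the upper bound.

For sharpness, let $\eta=5\epsilon/C$ be small. On each sphere about 0 of radius $\frac14+j\eta\le\frac12$, $j\ge0$, choose at least $c_k\eta^{-(k-1)/2}$ points with mutual distances at least $\sqrt\eta$, where $c_k>0$ depends only on $k$. Present the spheres from the inside out.

For the current point $x$, put $\nu=x/|x|$. Every earlier point $p$ satisfies $\nu\cdot(x-p)\ge\eta$; on the same sphere this follows from $\nu\cdot(x-p)=|x-p|^2/(2|x|)$. Every $p\in F$ satisfies $\nu\cdot(x-p)\ge\eta-\sqrt k$. Any convex representation of $x$ therefore gives the frame weight at least $\eta/\sqrt k$, so $V\ge\eta/4$. By Lemma 1, the error for $C(|y|^2-k)$ exceeds $\epsilon$ at all of these points, and their number is of order at least $\eta^{-(k+1)/2}$. □

In particular, any procedure that starts from the frame and keeps inserting points of $Q$ with error above $\epsilon$ stops within this many steps. Greedy insertion [10] is one such procedure.

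## 4. Learning Without the Frame

We now return to the method of [7], [15], which triangulates the samples alone. Let $x'$ be the point of $\operatorname{conv}S$ nearest to $x$. Let $\hat f(x)$ be the value at $x'$ of the Delaunay interpolant of $S$, formed within the affine hull of $S$. Inside the convex hull this is the original method, and outside it is the extension by projection used in [6].

Define $V^\circ$ like $V$, but without the frame, and put

$$W(x;S)=|x-x'|+V^\circ(x';S).$$

If $f$ is $C$-Lipschitz and $\nabla f$ is $2C$-Lipschitz, the proof of Lemma 1 gives

$$|f(x)-\hat f(x)|\le C\,W(x;S).\tag{4}$$

The ellipsoids are no longer confined to a bounded region, so a different argument is needed.

### 4.1. Reliable Learning in the Plane

For a triangle $T$, let $\Pi(T)$ be the product of the lengths of its shortest and longest sides. We shall use the fact that the edges $e$ of a convex polygon in the unit square satisfy

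$$\sum|e|\le4,\qquad\sum|e|^2\le4.\tag{5}$$

Indeed, both sums are at most $\sum|e|_1$, and each coordinate has total variation at most 2 around the polygon.

**Lemma 8.** *Every Delaunay triangulation of a finite subset of the unit square satisfies $\sum_T\Pi(T)\le16$.*

*Proof.* Let $T$ have sides $a\le b\le c$, opposite angles $\theta_a,\theta_b,\theta_c$, and altitude $h$ on the side $c$. Put

$$\Sigma(T)=a^2\cos\theta_a+b^2\cos\theta_b+c^2\cos\theta_c .$$

We have $\cos\theta_c=-\cos(\theta_a+\theta_b)\le\theta_a-\cos\theta_b$ and $c^2-b^2=2ac\cos\theta_b-a^2$. Hence

$$\Sigma(T)\le2a^2-2ac\cos^2\theta_b+c^2\theta_a .$$

From $a\cos\theta_b\le c/2\le b\cos\theta_a$ and $h=a\sin\theta_b\le c$ we get

$$2a^2=2a^2\cos^2\theta_b+2h^2\le ac+2ch,$$

$$2ac\cos^2\theta_b\ge2ac-2ch,\qquad\theta_a\le\tan\theta_a\le2h/c .$$

Thus $\Sigma(T)\le6ch-ac$, that is,

$$\Pi(T)\le12\operatorname{area}(T)-\Sigma(T).$$

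The two angles opposite an interior Delaunay edge have sum at most $\pi$, so their cosines have nonnegative sum. Only boundary edges can contribute negatively to $\sum_T\Sigma(T)$, and (5) gives $\sum_T\Sigma(T)\ge-4$. The total area is at most 1. □

**Theorem 9.** *Let $k\le2$. For all $x_1,\dots,x_n\in Q$ with $n\ge2$,*

$$\sum_iW(x_i;S^{-i})\le164 .$$

*Consequently, for every distribution $\mu$ on $Q$ and every $f$ as in (4),*

$$\mathbb E\int|f-\hat f|\,d\mu\le\frac{164\,C}{m+1}.$$

*Proof.* Repeated points contribute 0, so we may assume the points are distinct. If they are collinear with successive gaps $g_j$, the sum is at most $\sum g_jg_{j+1}+2\sqrt2\le2+2\sqrt2$. Otherwise, fix a Delaunay triangulation of all the points. Write $W(p)$ for the leave-one-out value at $p$.

*Interior points.* Let $a$ be a nearest neighbor of $p$, put $d=|p-a|$, and let $D$ be the length of the longest edge at $p$. The ray from $a$ through $p$, continued past $p$, meets the side $bc$ of some triangle $T=pbc$ at a point $z$. Put $h=|p-z|\le D$. Representing $p$ by $a$ and $z$, and then $z$ by $b$ and $c$, gives

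$$W(p)\le dh+\frac d{d+h}\,|z-b|\,|z-c| .$$

The last term is at most $\Pi(T)$. This is clear if $bc$ is a shortest side. If instead, say, $pb$ is shortest, then $d\le|p-b|$ and $|z-b|\le h+|p-b|$. These imply $\frac d{d+h}|z-b|\le|p-b|$, which suffices.

To bound $dh$, consider the closed polygon formed by the sides opposite $p$. It surrounds $p$ and has a vertex at distance $D$ from $p$, so its length is at least $d$. Starting at that vertex, follow its edges $e_1,\dots,e_J$ until their total length first reaches $d$.

The initial vertex of each $e_j$ is at distance at least $\max\{D-d,d\}\ge D/2$ from $p$. The triangle spanned by $p$ and $e_j$ has shortest side at least $\min\{d,|e_j|\}$, and these minima sum to at least $d$. Hence $dD\le2\sum_{T\ni p}\Pi(T)$, and

$$W(p)\le3\sum_{T\ni p}\Pi(T).$$

By Lemma 8, the interior points contribute at most $9\cdot16=144$.

*Boundary points.* Let $p^-$ and $p^+$ be the samples adjacent to $p$ along the boundary of the hull, joined to it by edges $e^-$ and $e^+$. We claim that

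$$W(p)\le|e^+|+(|e^-|+|e^+|)^2 .$$

This is immediate if $p$ lies between $p^-$ and $p^+$. Otherwise the chord $p^-p^+$ cuts the triangle $\Delta=p^-pp^+$ off the hull. Deleting $p$ changes the hull only within $\Delta$, so the nearest point $p'$ of the new hull lies in $\Delta$. The intersection of the new hull with $\Delta$ is a convex set whose extreme points are remaining samples. Hence $V^\circ(p')\le(\operatorname{diam}\Delta)^2$. Since $|p-p'|\le|e^+|$, the claim follows. By (5), the boundary points contribute at most $4+16=20$.

The bound on the expectation follows from (4) and the exchangeability of $m+1$ samples. □

Markov's inequality now gives reliable learning. By Theorem 11 and its proof, no learner improves on the order $1/m$.

### 4.2. Failure in Three or More Dimensions

Call a rule *barycentric* if its prediction at $x$ is $\sum w_if(X_i)$, where $w_i\ge0$, $\sum w_i=1$ and $\sum w_iX_i=x'$. This includes interpolation over any triangulation of the samples, even one chosen with knowledge of $f$.

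**Theorem 10.** *Let $k\ge3$ and $f(y)=y_3^2$, and let $X$ denote an independent test point. There is $p_k>0$ such that the following hold for all $m\ge\max\{12,2^k\}$.*

(a) *For the uniform distribution on a suitable set of positive volume, depending on $m$, with probability at least $p_k$ the point $X$ lies in the convex hull of the samples and every barycentric rule errs there by more than $1/16$.*

(b) *For one fixed distribution, independent of $m$, with probability at least $p_k$ every barycentric rule errs at $X$ by more than $1/16$.*

*Proof.* Let $u,z_3,\dots,z_k$ be uniform on $[-\frac12,\frac12]$ and let $v$ be uniform on $[0,1]$, all independent. Put

$$X=(u,\ u^2+\eta v,\ z_3,\dots,z_k),$$

with $\eta=m^{-2}$ in (a) and $\eta=0$ in (b). Generate the samples in the same way from variables $(u_i,v_i,z_{i3},\dots,z_{ik})$.

With a positive probability depending only on $k$, the test point has $|u|\le\frac14$, $\frac13\le v\le\frac23$ and all $|z_j|\le\frac16$. Fix such a point. Replace the first two coordinates of $\mathbb R^k$ by the affine coordinates

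$$\xi(y)=m(y_1-u),\qquad\zeta(y)=m^2\big(y_2-u^2-2u(y_1-u)\big).$$

Writing $\xi_i=\xi(X_i)$, we have $\zeta(X_i)=\xi_i^2+m^2\eta v_i\ge\xi_i^2$.

For $\sigma\in\{-1,1\}^k$, say that sample $i$ has type $\sigma$ if:

- $0<\sigma_1\xi_i<\frac12$;
- $v_i<\frac1{12}$ when $\sigma_2=-1$, and $v_i>\frac{11}{12}$ when $\sigma_2=1$;
- $\sigma_jz_{ij}>\frac13$ for all $j\ge3$.

Each type has probability $q/m$, where $q=6^{2-k}/24$. Let $G$ be the event that each type occurs exactly once and all other samples have $|\xi_i|>3$. Then

$$P[G]=\frac{m!}{(m-2^k)!}\Big(\frac qm\Big)^{2^k}\Big(1-\frac6m\Big)^{m-2^k}.$$

This is positive and tends to $q^{2^k}e^{-6}$, so it is bounded below uniformly in $m$.

Suppose $G$ occurs. In case (a), each open orthant at $X$ in the new coordinates contains a sample. No hyperplane separates $X$ from the samples, so $X'=X$ and $\zeta(X')=v\le\frac23$.

Passing to case (b) lowers every point in the second coordinate by an amount between 0 and $m^{-2}$. Hence $|X-X'|\le m^{-2}$ in that case. Since then $\zeta(X)=0$ and $|\nabla\zeta|\le\frac32m^2$, we get $\zeta(X')\le\frac32$.

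In both cases, $\zeta\ge0$ at all samples and $\zeta>9$ at those with $|\xi_i|>3$. A convex representation of $X'$ therefore gives the latter total weight at most $\frac16$. At the other samples $f\ge\frac19$. The error is at least

$$\frac56\cdot\frac19-\frac1{36}=\frac7{108}>\frac1{16}.\qquad\square$$

Thus no sample size is enough when $\epsilon\le1/16$ and $\gamma+\delta<p_k$. The distribution in (b) is carried by a smooth hypersurface, so Theorem 6 shows that the framed interpolant learns under it with the exponent $(k-1)/s$.

## 5. Necessary Samples for Reliable Learning

It remains to compare Theorem 5 with what any learner can do. We combine bump functions with the classical lower bound argument of Ehrenfeucht, Haussler, Kearns and Valiant [9].

For $A\subseteq Q$, let $M_A(r)$ be the largest number of points of $A$ with mutual distances greater than $r$. The closed balls of radius $r$ about a maximal such set cover $A$. Therefore

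$$M_Q(r)\ge\frac1{\omega_kr^k}\ge\Big(\frac k{2\pi e}\Big)^{k/2}r^{-k}.\tag{6}$$

**Theorem 11.** *Let $0<s\le2$, $0<\gamma\le\frac1{16}$, $0<\delta<\frac14$ and $r=(8\epsilon/C)^{1/s}<\operatorname{diam}A$. Any learner, possibly randomized, that reliably learns $\mathcal H^s(C)$ for all distributions carried by $A$ uses*

$$m\ge\frac1{96\gamma}\Big(M_A(r)+\ln\frac1\delta\Big)$$

*samples.*

*Proof.* Take $M=M_A(r)\ge2$ points $z_i\in A$ whose least mutual distance $\rho$ exceeds $r$. Note that $\rho\le\sqrt k$. Let $\phi(t)$ equal $1-2t^2$ on $[0,\frac12]$, $2(1-t)^2$ on $[\frac12,1]$, and 0 beyond. For signs $\sigma_i$, put

$$g(y)=\sum_i\sigma_i\,\phi\big(2|y-z_i|/\rho\big).$$

The bumps have disjoint interiors and vanish on $F$. We have $|g|\le1$ and $|\nabla g|\le4/\rho$, and $\nabla g$ is $16/\rho^2$-Lipschitz. With $\tau=|y-x|/\rho$, the increment of $g$ is at most $\min\{4\tau,2\}$, and its first-order Taylor remainder is at most $\min\{8\tau^2,8\tau\}$. Hence $f_\sigma=C\rho^sg/8$ belongs to $\mathcal H^s(C)$. The two possible values of $f_\sigma(z_i)$ differ by more than $2\epsilon$.

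Give $z_1$ mass $1-8\gamma$, and divide the rest equally among the other points, which we call light. Choose the signs independently and uniformly. Let $U$ be the mass of the unsampled light points. Reversing all their signs leaves the data unchanged, and the learner errs at each of them for at least one of the two choices. So, given the data and the learner's randomness, it errs on mass at least $U/2$ with probability at least $\frac12$. Reliability therefore requires

$$P[U>2\gamma]\le2\delta<\tfrac12 .$$

If $m\le(M-1)/(32\gamma)$, the expected number of light samples is at most $(M-1)/4$. Markov's inequality then gives $P[U\ge4\gamma]\ge\frac12$, a contradiction. Thus $64\gamma m\ge M$.

Also $2\delta\ge P[U=8\gamma]=(1-8\gamma)^m\ge e^{-16\gamma m}$, so $32\gamma m\ge2\ln\frac1{2\delta}\ge\ln\frac1\delta$. Add the two inequalities. □

With $A=Q$, this and (6) give the lower bound stated in the abstract. With $A$ a $d$-dimensional manifold, they give $m=\Omega\big(\frac1\gamma((\frac1\epsilon)^{d/s}+\ln\frac1\delta)\big)$, matching Theorem 6. On the cube, the comparison involves no constant that grows with the dimension.

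**Corollary 12.** *Take the parameters of Theorem 11 with $A=Q$, and suppose some learner reliably learns $\mathcal H^s(C)$ from $m$ samples. Then the framed interpolant does so with parameters $(1000\epsilon,\gamma,\delta)$ from $672m$ samples. If $r\le(14\pi e)^{-k/2}/20$, it does so with parameters $(9\epsilon,\gamma,\delta)$ from $1344m$ samples.*

*Proof.* Since $14\pi e<125$, inequality (6) gives $(7k)^{k/2}(C/1000\epsilon)^{k/s}\le M_Q(r)$. The first claim follows from Theorems 5 and 11.

For the second, put $r_1=(9\epsilon/C)^{1/s}\ge1.05\,r$, and count the indices with $V_i>r_1^2$. By Theorem 3 and (6), at most $20(7k)^{k/2}r^{1-k}\le M_Q(r)$ of them have $R_i>\frac1{20}$.

For the others, the center of $E_i$ lies in $1.05\,Q$, and $E_i$ contains a concentric open ball of radius greater than $r_1/2$. These centers are more than $1.05\,r$ apart, so there are at most $M_Q(r)$ of them. Apply Lemma 4 with $N=2M_Q(r)$, and then Lemma 1 and Theorem 11. □

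## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, In: *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science* (2023), arXiv:2304.09167.

[2] P.L. Bartlett, P.M. Long, Prediction, learning, uniform convergence, and scale-sensitive dimensions, *Journal of Computer and System Sciences*, **56** (1998), 174-190.

[3] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, H. Walk, Nonparametric estimation of a function from noiseless observations at random points, *Journal of Multivariate Analysis*, **160** (2017), 93-104.

[4] M. Belkin, D. Hsu, P. Mitra, Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate, In: *Advances in Neural Information Processing Systems*, **31** (2018), arXiv:1806.05161.

[5] G. Biau, L. Devroye, *Lectures on the Nearest Neighbor Method*, Springer, Cham (2015).

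[6] T.H. Chang, L.T. Watson, T.C.H. Lux, A.R. Butt, K.W. Cameron, Y. Hong, Algorithm 1012: DELAUNAYSPARSE, *ACM Transactions on Mathematical Software*, **46** (2020), Article 38.

[7] D.A. Cooper, Learning $C^2$ and Hölder functions, *International Journal of Pure and Applied Mathematics*, **32** (2006), 71-82.

[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, **10** (1974), 227-236.

[9] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, *Information and Computation*, **82** (1989), 247-261.

[10] M. Garland, P.S. Heckbert, Fast polygonal approximation of terrains and height fields, Carnegie Mellon University, *Technical Report*, CMU-CS-95-181 (1995).

[11] M. Kohler, A. Krzyżak, Optimal global rates of convergence for interpolation problems with random design, *Statistics and Probability Letters*, **83** (2013), 1871-1879.

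[12] A.N. Kolmogorov, V.M. Tikhomirov, $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces, *Uspekhi Matematicheskikh Nauk*, **14** (1959), 3-86.

[13] Y. Liu, G. Yin, Nonparametric functional approximation with Delaunay triangulation, arXiv:1906.00350 (2019).

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, **29** (1962), 341-346.

[15] S.M. Omohundro, The Delaunay triangulation and function learning, International Computer Science Institute, *Technical Report*, TR-90-001 (1990).

[16] V.T. Rajan, Optimality of the Delaunay triangulation in $\mathbb R^d$, *Discrete and Computational Geometry*, **12** (1994), 189-202.

[17] D.F. Watson, Computing the $n$-dimensional Delaunay tessellation with application to Voronoi polytopes, *The Computer Journal*, **24** (1981), 167-172.
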